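\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}

\title{Small spectral fluctuations force free addition in batch Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A batch Hessian is an average of independent matrices, and universality suggests that its spectrum is rigid. We ask which spectra are compatible with both properties. We prove that a weak bound on the fluctuations of just two numbers, the traces of the second and fourth powers of the batch noise, forces large batches to add freely. The spectrum then solves an explicit matrix Dyson equation, for every true Hessian and every comparable batch size. Nothing is assumed about the eigenvectors, the entries or the rank of the summands. For isotropic noise, the possible limiting spectra are exactly the centred, compactly supported, freely infinitely divisible laws, and only the semicircle keeps its shape when the batch size changes. We also identify the deterministic matrix in an anisotropic local law for a batch Hessian.
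\end{abstract}

\section{Introduction}
The Hessian of a neural network's loss is usually evaluated on a random batch of data, so it is the sum of a deterministic true Hessian and a noise matrix. Granziol, Zohren and Roberts \cite{GZR} took the noise to have a semicircular spectrum and predicted how the outliers move with the batch size. Since semicircles are not seen in real networks, Baskerville, Keating, Mezzadri, Najnudel and Granziol \cite{BKMNG} proposed the model $A+\mathsf{s}(b)X$. Here the batch size $b$ enters through a scalar, and $X$ has an essentially arbitrary limiting spectral measure $\mu$. In place of a specific ensemble they use universal features of random matrices: local laws, eigenvalue rigidity and quantum unique ergodicity.

\medskip
That model gives the noise two roles. It is a sum of many independent, identically distributed matrices, and it has universal statistics. It is natural to ask whether the two together restrict $\mu$. We show that they do, and that very little universality is needed. Let $S$ be the $N\times N$ noise at one batch size $b\to\infty$, and suppose that
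\begin{equation}\label{eq:hyp}
\E\left(\Tr S^2-\E\Tr S^2\right)^4+\E\left(\Tr S^4-\E\Tr S^4\right)^2=o(N).
\end{equation}
Eigenvalue rigidity would make the left side $N^{o(1)}$. Our main result, Theorem \ref{thm:main}, shows that under \eqref{eq:hyp} and a normalisation, the spectrum of $A+S$ is given by the equation of free probability for a sum of many independent terms. This holds for every bounded deterministic $A$ and at all batch sizes comparable to $b$. The bound is non-asymptotic and polynomial in the spectral resolution. The conclusion is false if $o(N)$ is replaced by $O(N)$.

\medskip
For isotropic noise this answers the question completely (Theorem \ref{thm:class}). The measures $\mu$ that occur are the centred, compactly supported, freely infinitely divisible ones, and the spectrum at one batch size determines it at the others. A change of batch size is a pure rescaling only for the semicircle. So under \eqref{eq:hyp}, a general $\mu$ cannot be combined with a scalar $\mathsf{s}(b)$, and we give the law that replaces this scaling.

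\medskip
The earlier derivations of such equations that we know start from structure in the summands. Rank one summands go back to Marchenko and Pastur \cite{MP}, and were treated under concentration of quadratic forms by Bai and Zhou \cite{BZ}. Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD} realised every freely infinitely divisible law by a unitarily invariant ensemble. Permutation invariance gives freeness over the diagonal \cite{ACDGM}. The closest work without symmetry is the intrinsic freeness theory of Bandeira, Boedihardjo and van Handel \cite{BBvH}, extended to independent sums by Brailovskaya and van Handel \cite{BvH}. It needs summands of small norm and an entry covariance of small norm. For the bulk spectrum of i.i.d.\ sums we weaken both requirements, and allow summands of any rank with norm of order one (Remark \ref{rem:compare}). We then show that the weaker requirements can be read off from the eigenvalues of the sum. Unlike \cite{BBvH,BvH}, we do not bound the extreme eigenvalues.

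\medskip
Section \ref{sec:model} sets up the model and deduces the classification from the main result. Section \ref{sec:main} proves that result. Section \ref{sec:local} treats anisotropic local laws and outliers, and Section \ref{sec:concl} lists open questions.

\paragraph{Notation}
\begin{itemize}
\item For a finite measure $\mu$, $g_\mu(z)=\int(z-x)^{-1}d\mu(x)$. For a probability measure, $R_\mu$ is the $R$-transform. The empirical spectral measure of $X$ is $\hat\mu_X$.
\item $\tr=N^{-1}\Tr$, $\|W\|$ is the operator norm, $\|W\|_2^2=\tr WW^*$ and $\|W\|_{HS}^2=\Tr WW^*$. Also $\im W=(W-W^*)/2i$.
\item The spectral parameter $z$ lies in the upper half plane $\C^+$, and $\eta=\im z$.
\end{itemize}

\section{Random matrix model for batch noise}\label{sec:model}

\subsection{The model}
Let $H^{(1)},H^{(2)},\ldots$ be i.i.d.\ real symmetric $N\times N$ matrices with mean $A$. These are the Hessians of the loss at single data points. Fix a reference batch size $b\geq2$, which may depend on $N$, and put
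\[
Y_i=\frac{H^{(i)}-A}{b},\qquad S_n=\frac bn\sum_{i=1}^nY_i,\qquad G_n(z)=(z-A-S_n)^{-1}.
\]
The Hessian of a batch of size $n$ is $A+S_n$. We write $S=S_b$ and $G=G_b$, and let $Y,Y'$ be further independent copies of $Y_1$. Throughout we assume
\begin{equation}\label{eq:norm}
\|Y\|\leq K\ \text{ almost surely},\qquad \|b\,\E Y^2\|=\|\E S^2\|\leq K^2
\end{equation}
for a constant $K$. In words, the loss is scaled so that the noise is of order one, and no single data point moves the batch Hessian by more than that. Let $\Delta$ be the left side of \eqref{eq:hyp} divided by $N$.

Define $\cR(W)=b\,\E[Y(1-WY)^{-1}]$. The \emph{Dyson equation} at batch size $n$ is
\begin{equation}\label{eq:dyson}
\Pi_n(z)^{-1}=z-A-\cR\left(\tfrac bn\,\Pi_n(z)\right),\qquad \im\Pi_n(z)^{-1}>0.
\end{equation}
It has a unique solution by Lemma \ref{lem:stab}, and we write $\Pi=\Pi_b$. The map $\cR$ is the $R$-transform of an operator-valued free compound Poisson variable \cite{Spe}. Its linear part gives the usual matrix Dyson equation \cite{AEK}.

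\subsection{The batch size scaling}
We say that the noise is \emph{isotropic with limit $\mu$} if $\mu$ is a probability measure and
\begin{equation}\label{eq:iso}
\|\E(z-S)^{-1}-g_\mu(z)I\|_2\to0\qquad\text{for all }z\in\C^+.
\end{equation}
This is a weak consequence of the isotropic local law assumed in \cite{BKMNG}.

We recall the free L\'evy--Khintchine formula \cite{Maa,NS}. The centred, compactly supported, freely infinitely divisible laws $\mu$ correspond bijectively to the compactly supported finite positive measures $\sigma$, through $R_\mu(w)=g_\sigma(1/w)$. Equivalently, $1/g_\mu=z-g_\sigma(1/g_\mu)$ on $\C^+$.

\begin{thm}\label{thm:class}
Let $N\to\infty$ with $b\to\infty$ and $\Delta\to0$, and let the noise be isotropic with limit $\mu$.
\begin{enumerate}
\item[(i)] The measures $b\,x^2\,\E\hat\mu_Y(dx)$ converge weakly to a measure $\sigma$, and $R_\mu(w)=g_\sigma(1/w)$. In particular $\mu$ is centred, compactly supported and freely infinitely divisible.
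\item[(ii)] If $n/b\to t\in(0,\infty)$, then $\hat\mu_{S_n}$ converges weakly in probability to the law $\mu_t$ given by
\[
R_{\mu_t}(w)=R_\mu(w/t).
\]
\item[(iii)] If $\mu\neq\delta_0$ and $\mu_t$ is a dilation of $\mu$ for a single $t\neq1$, then $\mu$ is a semicircle law.
\end{enumerate}
Conversely, every centred, compactly supported, freely infinitely divisible law arises under these hypotheses, for some $K$.
\end{thm}

\begin{proof}
We use the results of Section \ref{sec:main} with $A=0$. For $\omega\in\C^+$ let
\[
h_N(\omega)=\cR(\omega^{-1}I)=b\,\E[Y^2(\omega-Y)^{-1}].
\]
Then $\|h_N(\omega)\|\leq K^2/\im\omega$. Moreover $\tr h_N$ is the Stieltjes transform of the measure in (i), which lives on $[-K,K]$ and has mass at most $K^2$.

Theorem \ref{thm:main} and \eqref{eq:iso} give $\|\Pi-g_\mu I\|_2\to0$. Since $\im(1/g_\mu)\geq\eta$, the Lipschitz bound \eqref{eq:lip} and the Dyson equation give
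\[
\|h_N(1/g_\mu(z))-(z-1/g_\mu(z))I\|_2\to0.
\]
The points $1/g_\mu(z)$ fill an open set. Hence the measures in (i) converge to some $\sigma$, and $1/g_\mu=z-g_\sigma(1/g_\mu)$. This proves (i).

Apply Vitali's theorem to $\tr B_N(h_N-g_\sigma I)$, for an arbitrary sequence with $\|B_N\|_2\leq1$. It shows that $\|h_N-g_\sigma I\|_2\to0$ locally uniformly on $\C^+$. Now $g=g_{\mu_t}$ satisfies $1/g=z-g_\sigma(t/g)$, so $gI$ solves \eqref{eq:dyson} up to an error that vanishes in $\|\cdot\|_2$. Lemma \ref{lem:stab} gives $\|\Pi_n-gI\|_2\to0$, and Theorem \ref{thm:main} gives (ii).

Let $k_m$ be the free cumulants of $\mu$. Those of $\mu_t$ are $t^{1-m}k_m$, and those of the dilation by $s>0$ are $s^mk_m$. If these agree, then $k_2>0$ forces $s=t^{-1/2}$, and then $k_m=0$ for $m\neq2$. This proves (iii).

For the converse we use an invariant ensemble, in the spirit of \cite{BG,CD}. Given $\sigma$, take $b=\lfloor\log N\rfloor$. Form $\sigma_b$ by moving the mass of $\sigma$ in $|x|<b^{-1/4}$ to the point $b^{-1/4}$. The measure $b^{-1}x^{-2}\sigma_b(dx)$ has mass $O(b^{-1/2})$ and first absolute moment $O(b^{-3/4})$. Complete it to a probability measure by an atom at $0$, place its $N$ quantiles on a diagonal, and subtract their mean. The resulting matrix $\Lambda$ is bounded and traceless, and $b\,x^2\hat\mu_\Lambda(dx)\to\sigma$.

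Put $Y=O\Lambda O^T$ with $O$ Haar distributed on $SO(N)$. Then $\E Y=0$, \eqref{eq:norm} holds, and $h_N$ is scalar and tends to $g_\sigma$. Both $\Tr S^2$ and $\Tr S^4$ are $Cb^4\sqrt N$-Lipschitz on $SO(N)^b$. An $\ell$-Lipschitz function on this group is subgaussian at scale $\ell/\sqrt N$ \cite[Theorem 5.17]{Mec}, so $N\Delta=O(b^{16})$. The argument for (ii), with $n=b$, gives \eqref{eq:iso}.
\end{proof}

\subsection{Batch Hessian outliers}
When $A$ has fixed rank and the formula of \cite{BGN} applies, a spike $\theta$ above the threshold produces an outlier at $g_{\mu_t}^{-1}(1/\theta)$. By Theorem \ref{thm:class} this equals
\begin{equation}\label{eq:outlier}
\theta+\int\frac{d\sigma(x)}{t\theta-x},\qquad t=\frac nb.
\end{equation}
The displacements of all such outliers, at all batch sizes, therefore lie on a single curve in the variable $t\theta$. For large $t\theta$ the displacement is $k_2/(t\theta)+k_3/(t\theta)^2+\cdots$. A pure rescaling of the noise by $t^{-1/2}$ gives the same first term, but $k_3t^{-3/2}\theta^{-2}$ for the second. True Hessians of full rank are considered in Section \ref{sec:local}.

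\section{Free addition from spectral fluctuations}\label{sec:main}
Dividing $Y$, $A$ and $z$ by a constant, we assume in the lemmas and proofs below that
\[
\|Y\|\leq1,\qquad b\,\E Y^2\leq I,\qquad \|A\|\leq1,\qquad |z|\leq1.
\]
We write $x\lesssim y$ for $x\leq C\eta^{-C}y$ with an absolute constant $C$.

\subsection{Intermediate results on principal components}
Let $F=F(Y)$ be a bounded real symmetric random matrix. Diagonalise its second moments as
\begin{equation}\label{eq:pca}
b\,\E[F\otimes F]=\sum_\alpha\lambda_\alpha\,M_\alpha\otimes M_\alpha,\qquad\lambda_1\geq\lambda_2\geq\cdots\geq0,
\end{equation}
where the $M_\alpha$ are real symmetric and $\Tr M_\alpha M_\beta=\delta_{\alpha\beta}$. Define
\[
\kappa(F)=\frac1N\sum_{\alpha\leq N}\lambda_\alpha\ \leq\ b\,\E\tr F^2,\qquad\qquad \kappa=\max\{\kappa(Y),\kappa(Y^2)\}\leq1.
\]
Thus $\kappa(F)$ is the weight of the leading $N$ principal components of $F$, out of about $N^2/2$. The first lemma says that if these carry weight, the spectrum of the sum must fluctuate.

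\begin{lem}\label{lem:fluct}
We have $\kappa(Y)^2\leq N^{-1}\Var\Tr S^2$ and $\kappa\leq C(\Delta^{1/8}+b^{-1})$.
\end{lem}

\begin{proof}
For a square integrable kernel $k(Y,Y')$, let $[k]$ be $N^{-1}$ times the sum of the $N$ largest singular values of the integral operator with kernel $bk$. This is a norm, and
\begin{equation}\label{eq:kyfan}
[k]\leq b\,(\E k^2/N)^{1/2}.
\end{equation}
Let $\cJ_F$ send a symmetric matrix $B$ to the random variable $\sqrt b\Tr FB$. The kernel $b\Tr F_1(Y)F_2(Y')$ is that of $\cJ_{F_1}\cJ_{F_2}^*$, and $\cJ_F$ has singular values $\sqrt{\lambda_\alpha}$. Horn's inequality for singular values of a product and Cauchy--Schwarz give
\begin{equation}\label{eq:horn}
[\Tr F_1(Y)F_2(Y')]\leq\sqrt{\kappa(F_1)\kappa(F_2)},\qquad\text{with equality if }F_1=F_2.
\end{equation}

Let $\E_i$ integrate out $Y_i$. The \emph{pair component} of a symmetric function $f(Y_1,\ldots,Y_b)$ is $(1-\E_1)(1-\E_2)\E[f\mid Y_1,Y_2]$. The corresponding components for the $\binom b2\geq b^2/4$ pairs are orthogonal parts of $f-\E f$ \cite{ES}. So the pair component has second moment at most $4b^{-2}\Var f$.

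Put $\gamma=\Tr YY'$. The pair component of $\Tr S^2$ is $2\gamma$. By \eqref{eq:kyfan} and \eqref{eq:horn},
\begin{equation}\label{eq:kY}
\kappa(Y)^2\leq N^{-1}b^2\,\E\gamma^2\leq N^{-1}\Var\Tr S^2\leq(\Delta/N)^{1/2}.
\end{equation}

Next we bound $\E\gamma^4$. Split the batch into parts $\mathcal I_1,\mathcal I_2$ with $|\mathcal I_1||\mathcal I_2|\geq b^2/8$. The operator $(1-\E_{\mathcal I_1})(1-\E_{\mathcal I_2})$ has norm at most $4$ on $L^4$. It sends $\Tr S^2-\E\Tr S^2$ to $2\sum_{i\in\mathcal I_1,j\in\mathcal I_2}\Tr Y_iY_j$. For independent centred variables, $\E(\sum\zeta_i)^4\geq\sum\E\zeta_i^4$. Using this conditionally, first in $i$ and then in $j$, we find
\begin{equation}\label{eq:gamma4}
b^2\,\E\gamma^4\leq128N\Delta.
\end{equation}
We also have
\begin{equation}\label{eq:cross}
\E(\Tr YY'YY')^2\leq\E\gamma^4.
\end{equation}
Indeed, regard $\E Y^{\otimes4}$ as an array with eight indices. The right side is its squared Euclidean norm. The left side is its inner product with a copy of itself whose indices are permuted.

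Now expand $\Tr S^4$ into words in the $Y_i$. A word contributes to the pair component only if it contains the indices $1$ and $2$, and any other index in it occurs twice. With $Q=Y^2-\E Y^2$ and $U=Y^3-\E Y^3$, and primes for the same functions of $Y'$, the pair component is
\[
\psi=4\Tr QQ'+4\Tr UY'+4\Tr YU'+\Tr Y\,\Xi(Y')+2\chi.
\]
Here $\chi$ is $\Tr YY'YY'$ centred in each variable, and
\[
\Xi(W)=4(b-2)\,\E[WY^2+Y^2W+YWY].
\]
The linear map $\Xi$ has norm at most $12$ for $\|\cdot\|_2$, by \eqref{eq:H1} below. Hence $\kappa(\Xi(Y))\leq144$, and also $\kappa(U)\leq1$. By \eqref{eq:kyfan} we have $[\psi]\leq2\sqrt\Delta$, and by \eqref{eq:gamma4} and \eqref{eq:cross} we have $[\chi]\leq\sqrt{128\Delta}$. The triangle inequality and \eqref{eq:horn} give
\[
4\kappa(Q)\leq C\sqrt\Delta+20\sqrt{\kappa(Y)}.
\]
Finally $\kappa(Y^2)\leq\kappa(Q)+b\tr(\E Y^2)^2\leq\kappa(Q)+b^{-1}$. With \eqref{eq:kY} this proves the claim for $\Delta\leq1$. For $\Delta>1$ it is trivial.
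\end{proof}

We shall use two forms of H\"older's inequality. For random matrices $V_1,V_2,B$,
\begin{align}
\|\E[V_1V_2]\|_2^2&\leq\|\E V_1V_1^*\|\ \E\|V_2\|_2^2,\label{eq:H1}\\
\|\E[V_1BV_2]\|_2^2&\leq\sup\|B\|^2\ \|\E V_1V_1^*\|_2\ \|\E V_2^*V_2\|_2.\label{eq:H2}
\end{align}
To see this, view $V_2$ as an operator from $\C^N$ to square integrable random vectors, and $V_1$ followed by expectation as an operator back. Then use the Schatten exponents $(\infty,2)$ and $(4,\infty,4)$. Both inequalities also hold with sums in place of expectations.

Write $\Phi_F(W)=b\,\E[FWF]$. The next lemma uses the fact that $\Phi_F$ and \eqref{eq:pca} are the same array with its indices rearranged. The idea that a spread-out covariance suppresses crossing terms comes from \cite{Tro,BBvH}.

\begin{lem}\label{lem:pca}
Let $F\in\{Y,Y^2\}$.
\begin{enumerate}
\item[(i)] Let $\cL$ be a linear map from $(\C^{N\times N},\|\cdot\|_{HS})$ to a Hilbert space, with operator norm at most $1$ and Hilbert--Schmidt norm at most $\sqrt N$. Then $b\,\E\|\cL(F)\|^2\leq N\kappa(F)$.
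\item[(ii)] With $D=G-\E G$, we have $\E\|\Phi_F(D)\|_2^2\lesssim\kappa$.
\item[(iii)] For deterministic $B$ with $\|B\|\leq1$, we have $\Var\tr BG\lesssim\kappa$.
\end{enumerate}
\end{lem}

\begin{proof}
In (i), the left side is $\sum_\alpha\lambda_\alpha\|\cL(M_\alpha)\|^2$. The weights $\|\cL(M_\alpha)\|^2$ lie in $[0,1]$ and sum to at most $N$, which gives the bound.

For (ii), note that $\Phi_F(W)=\sum_\alpha\lambda_\alpha M_\alpha WM_\alpha$. Let $\Phi^+$ be the sum over $\alpha\leq N$ and $\Phi^-$ the rest. Then $0\leq\Phi^\pm(I)\leq I$ and $\tr\Phi^+(I)=\kappa(F)$. By \eqref{eq:H2},
\[
\|\Phi^+(D)\|_2^2\leq\|D\|^2\,\|\Phi^+(I)\|_2^2\lesssim\kappa.
\]
By \eqref{eq:H1}, $\Phi^-$ is a contraction for $\|\cdot\|_{HS}$. The $M_\alpha\otimes M_\alpha$ are orthonormal, so its squared Hilbert--Schmidt norm is $\sum_{\alpha>N}\lambda_\alpha^2\leq\kappa(F)\sum_\alpha\lambda_\alpha\leq N$. Part (i) therefore gives, for deterministic $B_1,B_2$,
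\begin{equation}\label{eq:minus}
b\,\E\|\Phi^-(B_1Y^mB_2)\|_2^2\leq\|B_1\|^2\|B_2\|^2\,\kappa,\qquad m=1,2.
\end{equation}
Let $G^{(i)}$ be the resolvent with $Y_i$ deleted, so that
\begin{equation}\label{eq:loo}
G-G^{(i)}=G^{(i)}Y_iG^{(i)}+G^{(i)}Y_i\,G\,Y_iG^{(i)}.
\end{equation}
For any linear map $\cL$ into a Hilbert space, the Efron--Stein inequality \cite{ES} gives
\begin{equation}\label{eq:ES}
\E\|\cL(D)\|^2\leq b\,\E\|\cL(G-G^{(1)})\|^2.
\end{equation}
Take $\cL=\Phi^-$ and condition on $B=G^{(1)}$. The first term of \eqref{eq:loo} is covered by \eqref{eq:minus} with $m=1$. For the second, \eqref{eq:H2} gives
\[
\|\Phi^-(BY_1GY_1B)\|_2^2\leq\eta^{-2}\,\|\Phi^-(BY_1^2B^*)\|_2\,\|\Phi^-(B^*Y_1^2B)\|_2,
\]
and \eqref{eq:minus} applies with $m=2$. This proves (ii).

For (iii), part (i) gives $b\,\E|\tr B_1Y^m|^2\leq\|B_1\|^2\kappa$ for $m=1,2$. Apply \eqref{eq:ES} to $\cL(W)=\tr BW$. The first term of \eqref{eq:loo} is the case $m=1$. The second contributes at most $\eta^{-3}\tr Y_1^2$ in modulus, which is the case $m=2$.
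\end{proof}

\subsection{Intermediate results on the Dyson equation}
Let $\cW$ be the set of invertible $W$ with $\im W^{-1}\geq\eta$. For $W\in\cW$, both $W$ and $J(W)=(W^{-1}-Y)^{-1}$ have norm at most $1/\eta$. Put
\[
T(W)=Y(1-WY)^{-1}=Y+YJ(W)Y,\qquad\text{so that}\quad\cR(W)=b\,\E T(W)=b\,\E[YJ(W)Y].
\]
Then $\|\cR(W)\|\leq1/\eta$ and $\|b\,\E\,T(W)T(W)^*\|\lesssim1$. The resolvent identity gives
\begin{equation}\label{eq:diff}
\cR(W_1)-\cR(W_2)=b\,\E[T(W_1)(W_1-W_2)T(W_2)],\qquad\im\cR(W)=b\,\E[T(W)(\im W)T(W)^*].
\end{equation}
In particular $\im\cR(W)\leq0$, and by \eqref{eq:H1},
\begin{equation}\label{eq:lip}
\|\cR(W_1)-\cR(W_2)\|_2\lesssim\|W_1-W_2\|_2\qquad\text{on }\cW.
\end{equation}

In the next lemma, existence follows the method of \cite{HRS} and the operator norm bound that of \cite{HT}. The use of imaginary parts as weights is familiar from \cite{AEK}.

\begin{lem}\label{lem:stab}
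Equation \eqref{eq:dyson} has a unique solution. It lies in $\cW$ and has $\|\Pi^{-1}\|\lesssim1$. If $W\in\cW$ and $W^{-1}=z-A-\cR(W)-e$ for a matrix $e$, then
\[
\|W-\Pi\|\lesssim\|e\|,\qquad\|W-\Pi\|_2\lesssim\|e\|_2^{1/2}.
\]
\end{lem}

The statements for $\Pi_n$ follow on replacing $(b,Y)$ by $(n,bY/n)$ and rescaling, since this replaces $\cR(W)$ by $\cR(bW/n)$.

\begin{proof}
Allow a matrix $Z$ with $\im Z\geq\delta>0$ in place of $z$. The holomorphic map $\Omega\mapsto Z-A-\cR(\Omega^{-1})$ sends the bounded domain
\[
\{\Omega:\ \im\Omega>\delta/2,\ \|\Omega\|<\|Z-A\|+2/\delta+1\}
\]
to a subset at positive distance from its boundary. Every fixed point with $\im\Omega>0$ has $\im\Omega\geq\delta$, and so lies in this domain. By the Earle--Hamilton theorem \cite{EH} there is exactly one, and it is the limit of the iterates. Its inverse $\Pi(Z)$ is thus analytic in $Z$, with norm at most $1/\delta$. This proves the first claims.

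Since $\|W-\Pi\|\leq2/\eta$, we may assume that $\|e\|\leq\eta/4$ for the first bound and that $\|e\|_2\leq1$ for the second. In the first case $W=\Pi(z-e)$ by uniqueness, and Cauchy's estimate gives the bound.

For the second, put $\Theta=W-\Pi$ and
\[
u=-\im\Pi,\qquad v=\im\Pi^{-1}=\Pi^{-1}u\,(\Pi^{-1})^*,\qquad T=T(\Pi).
\]
Define $\tilde u,\tilde v,\tilde T$ from $W$ in the same way. Then $u,\tilde u\leq1/\eta$ and $v,\tilde v\geq\eta$, while $\|v\|\lesssim1$ and $\|u^{-1}\|\lesssim1$. Take the imaginary parts of the two equations, and their difference. By \eqref{eq:diff},
\[
b\,\E[TuT^*]=v-\eta,\qquad b\,\E[\tilde T\tilde u\tilde T^*]\leq\tilde v+\im e,\qquad\Pi^{-1}\Theta W^{-1}=b\,\E[T\Theta\tilde T]+e.
\]
Set
\[
q=\|v^{-1/2}\Pi^{-1}\Theta W^{-1}\tilde u^{1/2}\|_2=\left(\tr u^{-1}\Theta\tilde v\Theta^*\right)^{1/2}\geq\eta\|\Theta\|_2.
\]
Apply \eqref{eq:H1} with $V_1=\sqrt b\,v^{-1/2}Tu^{1/2}$ and $V_2=\sqrt b\,u^{-1/2}\Theta\tilde T\tilde u^{1/2}$. This gives
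\[
q\leq\left(1-\eta/\|v\|\right)^{1/2}\left(q^2+\|u^{-1}\|\,\|\Theta\|^2\|e\|_2\right)^{1/2}+\eta^{-1}\|e\|_2,
\]
and hence $q\lesssim\|e\|_2^{1/2}$.
\end{proof}

\begin{lem}\label{lem:cavity}
The mean $\bar G=\E G$ lies in $\cW$. With $\cE=\E[(\cR(G)-\cR(\bar G))G]$,
\[
\|\bar G-\Pi\|\lesssim\|\cE\|+b^{-1},\qquad\|\bar G-\Pi\|_2\lesssim(\|\cE\|_2+b^{-1})^{1/2}.
\]
\end{lem}

\begin{proof}
We have $-\im\bar G=\eta\,\E GG^*$. By operator convexity of the inverse,
\[
\E GG^*\geq(\E|z-A-S|^2)^{-1}\geq\tfrac15I,
\]
so $\|\bar G^{-1}\|\leq5/\eta$. Also $\E GG^*\geq\bar G\bar G^*$, which gives $\bar G\in\cW$.

Add one more data point and put $G_+=(G^{-1}-Y)^{-1}$. Then $G_+=G+GT(G)G$ and $YG_+=T(G)G$. The $b+1$ summands are exchangeable, so
\[
(z-A)\,\E G_+=I+\tfrac{b+1}b\,\E[\cR(G)G],\qquad\E G_+=\bar G+\tfrac1b\,\E[G\cR(G)G].
\]
Hence $(z-A-\cR(\bar G))\bar G=I+\cE+\cE'$ with $\|\cE'\|\lesssim1/b$. Apply Lemma \ref{lem:stab} with $e=(\cE+\cE')\bar G^{-1}$.
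\end{proof}

\subsection{Main result}

\begin{thm}\label{thm:main}
Let $Y$ be any centred real symmetric random matrix satisfying \eqref{eq:norm}. Let $A$ be deterministic and real symmetric, and suppose that $\|A\|\leq K$, $|z|\leq K$ and $K^{-1}\leq n/b\leq K$. Then for every deterministic $B$ with $\|B\|\leq1$,
\[
\|\E G_n(z)-\Pi_n(z)\|_2+\E\left|\tr B\left(G_n(z)-\Pi_n(z)\right)\right|\ \leq\ \frac{C}{\eta^{C}}\left(\kappa+\frac1b\right)^{1/8}\leq\ \frac{C'}{\eta^{C}}\left(\Delta+\frac1b\right)^{1/64},
\]
where $C$ and $C'$ depend only on $K$.
\end{thm}

\begin{rem}
The eigenvalue rigidity used in Section 5 of \cite{BKMNG}, applied to $S$, gives $\Delta\leq N^{-1+o(1)}$. If $b$ is at least a power of $N$, the theorem then reaches spectral scales $\eta=N^{-c}$. An averaged law with error only $N^{-1/2}$, as in Section 2 of \cite{BKMNG}, does not supply \eqref{eq:hyp}. We have not optimised the exponents.
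\end{rem}

\begin{rem}\label{rem:compare}
The first inequality needs no rigidity. The small parameters of \cite{BBvH,BvH} are $v^2=\|\mathrm{Cov}(S)\|$ and $R=\operatorname{ess\,sup}\|Y\|$, and we have $\kappa(Y)\leq v^2$ and $\kappa(Y^2)\leq K^2R^2$. Neither needs to be small here. By \eqref{eq:kyfan} it is enough that
\[
b^2\,\E(\Tr YY')^2+b^2\,\E(\Tr QQ')^2=o(N),\qquad Q=Y^2-\E Y^2,
\]
which involves only the Hessians at two data points.
\end{rem}

\begin{proof}
The second inequality is Lemma \ref{lem:fluct}. For the first, replacing $(b,Y)$ by $(n,bY/n)$ and rescaling changes $\kappa$ and $1/b$ by bounded factors. So we may take $n=b$ and use the normalisation of this section.

Let $D=G-\bar G$, $J_1=J(G)$ and $J_2=J(\bar G)$. Then
\[
T(G)DT(\bar G)=YDY+YJ_1(YDY)(1+J_2Y)+(YDY)J_2Y.
\]
Multiply by $b$ and integrate over $Y$ with $G$ fixed. Using \eqref{eq:diff}, and applying \eqref{eq:H1} to the second term and to the adjoint of the third, we obtain
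\[
\|\cR(G)-\cR(\bar G)\|_2\lesssim\|\Phi_Y(D)\|_2+\left(b\,\E_Y\|YDY\|_2^2\right)^{1/2}.
\]
Now $b\,\E_Y\|YDY\|_2^2=\tr D^*\Phi_{Y^2}(D)\lesssim\|\Phi_{Y^2}(D)\|_2$. This is the reason why only $Y$ and $Y^2$ need to be controlled. Lemma \ref{lem:pca}(ii) gives $\|\cE\|_2\lesssim\kappa^{1/4}$, so Lemma \ref{lem:cavity} gives $\|\bar G-\Pi\|_2\lesssim(\kappa+1/b)^{1/8}$. Lemma \ref{lem:pca}(iii) bounds the fluctuation of $\tr BG$.
\end{proof}

\subsection{Sharpness}
Theorems \ref{thm:class} and \ref{thm:main} both fail if $\Delta$ is merely bounded. Take $A=0$, $b=N$ and $Y=\pm(e_ue_v^T+e_ve_u^T)$, with a uniform sign and a uniform pair $u\neq v$. Then $\|Y\|=1$ and $b\,\E Y^2=2I$. The matrix $S$ is the signed adjacency matrix of a random multigraph with $N$ edges. Invariance under signed permutations makes $\E G$ scalar.

The trace $\Tr S^2$ differs from $2N$ by at most four times the number of pairs of coinciding edges, and this number has bounded moments. Deleting one edge changes $\Tr S^4$ by an amount with bounded second moment, so $\Var\Tr S^4=O(N)$ by the Efron--Stein inequality. Thus $\Delta=O(1)$.

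Here $\cR(\omega^{-1}I)=g_\sigma(\omega)I$ with $\sigma=\delta_1+\delta_{-1}$, so \eqref{eq:dyson} predicts a fixed compactly supported law. However, for each $d$ a positive fraction of the vertices lie in components that are stars with $d$ leaves. The limiting spectrum therefore has an atom at $\sqrt d$ for every $d$.

\section{Implications for anisotropic local laws}\label{sec:local}
It is argued in \cite{BKMNG} that real Hessians are more likely to obey an anisotropic local law than an isotropic one. Such a law says that $x^*Gy$ is close to the corresponding entry of some deterministic matrix, which is left unspecified there. We now identify that matrix in operator norm, which is the norm needed to see outliers. In this setting $\Tr S^4$ plays no role.

\begin{thm}\label{thm:aniso}
Assume \eqref{eq:norm}, $\|A\|\leq K$ and $|z|\leq K$. Suppose that $\tr Y^2\leq\tau$ almost surely, and that for all unit vectors $x,y\in\C^N$,
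\[
\Var(x^*Sy)\leq L/N,\qquad\Var(x^*G(z)y)\leq L/N.
\]
Then, with $C$ depending only on $K$,
\[
\|\E G(z)-\Pi(z)\|\leq\frac C{\eta^C}\left(\sqrt{L\tau}+\sqrt L\left(\frac{\Var\Tr S^2}N\right)^{1/4}+\frac1b\right).
\]
\end{thm}

\begin{proof}
Normalise as in Section \ref{sec:main}. By Lemmas \ref{lem:fluct} and \ref{lem:cavity}, it suffices to show for each unit vector $x$ that
\begin{equation}\label{eq:goal}
\E\|x^*(\cR(G)-\cR(\bar G))\|^2\lesssim L(\tau+\kappa(Y)).
\end{equation}
Put $w^*=x^*T(\bar G)$. This is a function of $Y$ alone, and $b\,\E\|w\|^2\lesssim1$. By \eqref{eq:diff},
\[
x^*(\cR(G)-\cR(\bar G))=\cL(D)+b\,\E_Y[w^*DYJ(G)Y],\qquad\cL(W)=b\,\E_Y[w^*WY].
\]
By Cauchy--Schwarz, the second term has squared norm $\lesssim b\,\E_Y\|w^*DY\|^2$. Fix $Y$ and apply the variance bound for $G$ to each column of $Y$. This gives $\E_D\|w^*DY\|^2\leq L\tau\|w\|^2$, so the second term obeys \eqref{eq:goal}.

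The variance bound for $S$ says that $b\,\E[Yyy^*Y]\leq(L/N)I$ for unit $y$. By Cauchy--Schwarz again, for any matrices $V_1,V_2$,
\begin{equation}\label{eq:L}
\|\cL(V_1V_2)\|^2\leq L\,\|V_2\|_2^2\ b\,\E_Y\|w^*V_1\|^2.
\end{equation}
We use \eqref{eq:ES} and \eqref{eq:loo}, conditionally on $B=G^{(1)}$. The map $W\mapsto\cL(BWB)$ has rank at most $N$. By \eqref{eq:L} with $V_1=I$, its squared norm with respect to $\|\cdot\|_{HS}$ is $\lesssim L/N$. Lemma \ref{lem:pca}(i) gives
\[
b\,\E\|\cL(BY_1B)\|^2\lesssim L\kappa(Y).
\]
For the remaining term take $V_1=BY_1$ and $V_2=GY_1B$ in \eqref{eq:L}. Then $\|V_2\|_2^2\lesssim\tau$ and $b\,\E_{Y_1}\|w^*BY_1\|^2\lesssim\|w\|^2$, so
\[
b\,\E\|\cL(BY_1GY_1B)\|^2\lesssim L\tau.
\]
This proves \eqref{eq:goal}.
\end{proof}

An anisotropic local law for $A+S$, together with a high-probability bound on its norm, gives $L=N^{o(1)}$ at each fixed $z$. (The bound for $x^*Sy$ comes from a contour integral.) Suppose in addition that $b\to\infty$, $\tau\leq N^{-c}$ and $\Var\Tr S^2\leq N^{1-c}$ for some $c>0$. Then $x^*(G-\Pi)x\to0$ in probability for any deterministic unit vectors $x$.

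In particular, let $x$ be a spike eigenvector of $A$, which may have full rank, and suppose that $x^*\Pi x\to g_\rho$. The spectral measure of the batch Hessian at $x$ then converges to $\rho$. Every isolated atom of $\rho$ is a limit of eigenvalues, and its mass is the limiting total squared overlap of their eigenvectors with $x$. When $\cR(\Pi)$ is scalar we have $\Pi=(\omega(z)-A)^{-1}$, and these atoms solve $\omega(\lambda)=\theta$, the outlier equation of \cite{BKMNG}. In general \eqref{eq:dyson} takes its place.

\section{Conclusion}\label{sec:concl}
For the noise of a large batch, a weak bound on the fluctuations of two traces determines how the summands add. It yields the spectrum for every true Hessian and every comparable batch size. For isotropic noise it leaves exactly the freely infinitely divisible laws, and the scalar $\mathsf{s}(b)$ is replaced by the rule $R_\mu(w)\mapsto R_\mu(w/t)$. The single curve \eqref{eq:outlier} could be tested on Lanczos data of the kind collected in \cite{BKMNG}. We have not verified our hypotheses for any trained network.

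\medskip
Three questions remain open. We do not know whether the fourth moment of $\Tr S^2$ in \eqref{eq:hyp} can be replaced by its variance. We do not know whether the term $\Var\Tr S^2$ is needed in Theorem \ref{thm:aniso}. Finally, our results locate outliers but do not exclude further ones, which would require control of the extreme eigenvalues.

\end{document}
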